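# TWIN-MATCH: A Minimax-Optimal Method for Calibrating Nonlinearly Distorted Digital Twins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital twins built from large language models can answer survey questions that no person has been asked. Existing guarantees for turning those answers into predictions of human answers require linear relations among questions to carry over from twins to humans. We prove that a much weaker connection suffices: some unknown linear map of the twins' answers need only reproduce the human distances between questions up to a constant factor. The two systems may be related nonlinearly, and the twins may contain arbitrary spurious structure. We give a polynomial-time method with no tuning parameters and prove an oracle inequality for every pair of bounded response matrices. With $m$ reference questions, more than $m$ respondents, and an $r$-dimensional map of bounded norm, its mean squared error over held-out questions is $O(m^{-2/(2+r)})$, from one draw per twin and question. This rate is minimax optimal, and it cannot be improved even if the human answers to the target are revealed. On some instances, every linear rule fitted on the twins has error $\Omega(1/\log^2 m)$ while ours has error $O(\log m/m)$. The same method calibrates response distributions on arbitrary answer spaces.

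## 1 Introduction

### 1.1 Background

A digital twin (DT) is a language model prompted with a description of a person and asked to answer on that person's behalf (Toubia et al., 2025). Raw DT answers are biased, and statistical corrections usually need some human answers to the question of interest (Hullman et al., 2026).

Fan, Huang, Peng, Wang and Wu (2026) study the *cold-start* problem, in which no such answers exist. Their SYN-DIGITS framework learns from the twins how a target question relates to reference questions, and applies that relation to human reference answers. In their Twin-2K-500 experiments, the twins with the worst raw correlation give the best calibrated predictions. They conclude that a simulator is useful because of *transferable structure* among questions, and they formalize this structure linearly.

### 1.2 Problem and Existing Approaches

There is little reason to expect a language model to distort human behavior linearly. It may compress a rating scale, return only its most likely answer, or react to features of wording that people ignore. This leads to our question:

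*What must twins get right for cold-start calibration to succeed, and how much accuracy is then lost by never asking the target question?*

Three kinds of guarantees are available.

1. **Fit-and-transfer.** The bounds of Fan et al. (2026) are small when one diffuse linear combination of references predicts the target in both systems. For stochastic twins, their individual-level bound also needs many draws per question. They leave nonlinear methods and free-form answers open.
2. **Low-rank completion.** These methods need the two systems to share a low-dimensional linear space (Agarwal, Shah and Shen, 2020; Jalan et al., 2025).
3. **Neighbors in the source system.** Jalan et al. (2024) allow nonlinear models, but need the source's own distances to follow the shared latent geometry. Spurious source features can destroy this property.

### 1.3 Core Idea and Contributions

After many people have answered a question, we can see which earlier question they answered most similarly. We train a metric on the twins' answers to make this choice *before* the human answers arrive. A matrix exponential update makes the imitation succeed in all Mahalanobis metrics at once. The method therefore never has to estimate the nonlinear relation between the systems. Our contributions are as follows.

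1. **A nonlinear notion of transferable structure.** A *view* is a linear map of the twins' answers that approximates human distances between questions up to a factor $\kappa$. Row-space inclusion gives a view with $\kappa=1$.
2. **A method and an oracle inequality.** TWIN-MATCH competes with every approximate view (Theorems 3.1 and 4.1). It needs no condition on the twins' rank, spectrum or incoherence, and the target need not be predictable within the DT system.
3. **Optimality.** The cold-start minimax rate equals the *warm-start* rate, for which the human target answers are observed. We also give a local lower bound around every human matrix (Theorem 4.2). Linear fit-and-transfer can need exponentially more reference questions (Proposition 4.1).
4. **Distribution-level calibration.** The guarantee extends to arbitrary answer spaces and discrepancy metrics (Theorem 5.1).

Section 2 discusses related work. Section 3 analyzes the matching rule in a deterministic setting. Sections 4 and 5 treat individual-level and distribution-level calibration, and Section 6 discusses limitations. Proofs are in the appendices.

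## 2 Related Work

**Transfer across response matrices.** The closest work is Fan et al. (2026), whose model and leave-one-question-out protocol we adopt. Jalan et al. (2025) obtain minimax rates for missing rows and columns under shared singular subspaces. For networks with a shared $r$-dimensional latent space and a Lipschitz target kernel, Jalan et al. (2024) prove a mean squared error bound with exponent $1/(2r)$ in the number of observed nodes. Agarwal, Choi and Yuan (2026) use sieves for nonlinear side information. Here the side information is an entire DT column, and we do not know which part of it matters.

**Index models.** An exact view makes the human column a multi-index function of the DT column, with an unknown bi-Lipschitz link. With one index and a monotone scalar link, efficient distribution-free learning goes back to Kalai and Sastry (2009). Gollakota et al. (2023) obtain constant-factor agnostic guarantees for bi-Lipschitz scalar links; see also Hu, Tian and Yang (2024). These arguments rely on monotonicity. With several indices, efficient algorithms typically assume Gaussian or log-concave covariates (Bruna and Hsu, 2025; Diakonikolas et al., 2025, 2026). Daniely, Mehalel and Mossel (2025) give online mistake bounds for realizable multi-index classification with a margin. We know of no earlier polynomial-time, constant-factor agnostic guarantee for general bi-Lipschitz links of several indices under arbitrary covariates.

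**Metric learning.** Training a metric to favor good neighbors is an established idea (Weinberger and Saul, 2009; Trivedi et al., 2014). Contour regression (Li et al., 2005) uses pairs with similar responses to find irrelevant directions. Kuzborskij and Cesa-Bianchi (2017) learn a metric during online regression, assuming i.i.d. full-dimensional covariates and a differentiable regression function.

**Borrowed tools.** Our update is a matrix exponentiated gradient step, and its trace analysis follows Tsuda et al. (2005) and Warmuth (2007). Comparing one's own choice with a revealed better choice is the principle of the structured perceptron (Collins, 2002) and of online inverse optimization (Bärmann et al., 2017). We also use singular value thresholding (Chatterjee, 2015), an exchangeability argument for leverage scores (Mourtada and Rosasco, 2022), Assouad's method, and an orthogonality argument in the style of Barron (1993). The partner and penalty rules of Algorithm 1 turn the matrix bound into a constant-factor guarantee for prediction.

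## 3 Warm-up: Matching Questions

### 3.1 Problem Setup

Question $j$ has a *twin profile* $x_j$ in the unit ball of a Euclidean space. It also has a *human outcome* $y_j$ in a metric space $(\mathcal Y,\rho)$ of diameter at most 2. Throughout, $\lesssim$ hides an absolute constant, and subscripts list any other dependence.

**Problem 3.1 (Sequential calibration).** Let $1\le h<T$. The pairs $(x_j,y_j)$ with $j\le h$ are given. In each *round* $t=h+1,\dots,T$, observe $x_t$, predict $\hat y_t$, and then observe $y_t$.

**Definition 3.1 (View).** A matrix $A$ is a *view* with distortion $\kappa\ge1$ and slacks $e_j\ge0$ if, for all questions $j,k$,

$$\rho(y_j,y_k)\le\|A(x_j-x_k)\|+e_j+e_k,\tag{1}$$

$$\|A(x_j-x_k)\|\le\kappa\,\rho(y_j,y_k)+e_j+e_k.\tag{2}$$

The *defect* $\Delta(A,\kappa)$ is the smallest possible root mean square of the slacks. The view is *exact* if its defect is zero.

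Every pair $(A,\kappa)$ has a finite defect, so the definition imposes no assumption. Suppose some vectors $z_j$ satisfy $\rho(y_j,y_k)\le\|z_j-z_k\|\le\kappa\rho(y_j,y_k)$. Then $e_j=\|Ax_j-z_j\|$ are valid slacks. A good view thus exists whenever *some* bi-Lipschitz encoding of the human outcome is linearly predictable from the twins.

### 3.2 Calibration Method

The method copies the outcome of one earlier question, called the donor. Ties are broken by smallest index.

> **Algorithm 1 (Sequential matching).** Set $H=0$ and $p_s=0$ for all $s$. In round $t$:
>
> 1. **Donor.** With $W=e^H/T$, choose $j_t$ to minimize $(x_t-x_s)^\top W(x_t-x_s)+p_s$ over $s<t$. Predict $\hat y_t=y_{j_t}$.
> 2. **Partner.** Observe $y_t$. The *hub* of $t$ is the $s<t$ that minimizes $\rho(y_t,y_s)$. The *partner* $k_t$ is the latest earlier round with the same hub, or the hub itself if there is no such round.
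> 3. **Metric.** With $a_t=x_t-x_{j_t}$ and $b_t=x_t-x_{k_t}$, add $(a_ta_t^\top-2b_tb_t^\top)/40$ to $H$.
> 4. **Penalties.** Set $p_{k_t}=0$. Then add $L_t=\rho(y_t,\hat y_t)^2$ to $p_{j_t}$.

A question that the twins misrepresent could do repeated damage, either as a training example or as a donor. Step 2 prevents the first, because no question is a partner more than twice. Step 4 controls the second.

### 3.3 A Guarantee for Arbitrary Sequences

**Theorem 3.1 (Sequential transfer).** For every sequence, and simultaneously for every view $(A,\kappa,e)$, Algorithm 1 satisfies

$$\sum_{t>h}\rho(y_t,\hat y_t)^2\le288\kappa^2\sum_{t>h}\min_{s<t}\rho(y_t,y_s)^2+336\sum_{j\le T}e_j^2+960\|A\|_F^2\log T+34 .$$

The proof is in Appendix B.1.

**Discussion.** The first sum is the loss of a clairvoyant forecaster who sees $y_t$ and copies the closest earlier outcome. It depends on the humans alone. The twins enter only through the defect and norm of their best view, and their dimension does not appear. The questions may arrive in any order and may be chosen adaptively.

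## 4 Individual-level Calibration

### 4.1 A Model of Human and DT Responses

There are $n$ people, $n$ twins and $d=m+1\ge6$ questions. The human and DT response matrices $Y,\widetilde Y\in\mathbb R^{n\times d}$ have fixed means $M,\widetilde M$. Each entry of $\widetilde Y$ averages $S\ge1$ draws. A single subscript denotes a column, $\|v\|_n=\|v\|/\sqrt n$, and $\sigma_k$ denotes the $k$-th largest singular value.

**Assumption 4.1 (Scale and noise).** For every $j$, $\|M_j\|_n\le1$, and $\|\widetilde Y_j\|_n\le1$ almost surely. The entries of $N=Y-M$ are independent, with $\mathbb Ee^{uN_{ij}}\le e^{u^2/2}$ for all real $u$. The entries of $\widetilde Y$ are independent, with variance at most $1/S$.

This holds in the response-kernel model of Fan et al. (2026) whenever answers lie in $[-1,1]$. The human and DT noise may depend on each other.

**Problem 4.1 (Individual-level calibration).** For a target $\star\in[d]$, predict $M_\star$ from $\widetilde Y$ and the other $m$ human columns $Y_{\rm ref}$. The risk is the leave-one-question-out average

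$$\mathcal R=\frac1d\sum_{\star=1}^d\mathbb E\|\widehat Y_\star-M_\star\|_n^2 .$$

In this section, views refer to the mean profiles $\bar x_j=\widetilde M_j/\sqrt n$ and the outcomes $M_j$, with distance $\|\cdot\|_n$.

**Example 4.1 (Row-space inclusion).** If $\operatorname{row}(M)\subseteq\operatorname{row}(\widetilde M)$, then $A=M\widetilde M^\dagger$ is an exact view with $\kappa=1$.

**Example 4.2 (Unknown links and unreliable twins).** Let $M_{ij}=g_i(u_i^\top v_j)$, with $v_j$ in the unit ball of $\mathbb R^r$. Suppose the links $g_i$ are uniformly bi-Lipschitz, and the second-moment matrix of the $u_i$ has eigenvalues bounded above and away from zero. Suppose an unknown fraction $\omega$ of the twins satisfies the same conditions, with its own links and user vectors. The other twins are arbitrary. A multiple of the projection onto the reliable twins is then an exact view with bounded distortion and operator norm $O(\omega^{-1/2})$.

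**Example 4.3 (Thresholded twins with spurious factors).** Let twin answers lie in $[-1,1]$, with $\widetilde M_{ij}=g(\tilde u_i^\top w_j)$. Here the $w_j$ are unit vectors of any dimension and the $\tilde u_i$ are independent standard Gaussian vectors. Assume $c_g=\mathbb E[Zg(Z)]\neq0$ for $Z\sim N(0,1)$. This includes the deterministic twins $g=\operatorname{sign}$. Suppose humans respond only to $v_j=Qw_j\in\mathbb R^r$, with

$$\|M_j-M_k\|_n\le\|v_j-v_k\|\le\kappa\|M_j-M_k\|_n .$$

Then some view has $\mathbb E\|A\|_F^2=\|Q\|_F^2/c_g^2$ and $\mathbb E\Delta^2\le\|Q\|_F^2/(c_g^2n)$ (Appendix A).

### 4.2 Individual-level Problem

**Method.** Put $h=\lfloor d/3\rfloor$ and $\zeta=C_0(\sqrt n+\sqrt d)$, where the absolute constant $C_0\ge1$ is fixed in Appendix B.2.

> **Algorithm 2 (TWIN-MATCH).**
>
> 1. Order the references uniformly at random. Insert the target at a uniformly random position among $2h+1,\dots,d$.
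> 2. Let $I$ be the first $h$ questions. Let $P$ project onto the left singular vectors of $Y_I$ with singular values above $2\zeta$.
> 3. For $j\notin I$, put $x_j=\widetilde Y_j/\sqrt n$. If $j$ is a reference, let $y_j$ be the projection of $PY_j$ onto the ball $\|\cdot\|_n\le1$.
> 4. Run Algorithm 1 on the questions outside $I$, with $T=d-h$. Stop at the target and output its prediction.

Working in the span of the profiles, this takes $O(nd^2+d^4)$ operations, counting a $d\times d$ eigendecomposition as $O(d^3)$.

**Complexity of the human responses.** Two properties of $M$ govern the risk. The first is the usual oracle error of spectral denoising,

$$\mathcal D(M)=\sum_k\min\Big\{\frac{\sigma_k(M)^2}{nd},\frac1n+\frac1d\Big\}=\min_Z\Big\{\frac{\|M-Z\|_F^2}{nd}+\operatorname{rank}(Z)\Big(\frac1n+\frac1d\Big)\Big\}.\tag{3}$$

The second is $\delta_k(M)$, the expected squared distance from a random question's outcome to the nearest of $k$ others. All $k+1$ questions are drawn uniformly without replacement, so $\delta_k$ is nonincreasing in $k$. Also put

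$$\xi=\frac{\log d}{d}+\frac1{nS}.$$

**Theorem 4.1 (Nonlinear transfer).** Under Assumption 4.1, Algorithm 2 satisfies

$$\mathcal R\lesssim\inf_{A,\;\kappa\ge1}\Big\{\kappa^2\Big[\mathcal D(M)+\delta_h(M)+\frac1d\Big]+\Delta(A,\kappa)^2+\|A\|_F^2\,\xi\Big\}.$$

The proof is in Appendix B.2.

**Discussion.** The term $\mathcal D(M)$ would also arise if everyone answered the target. The term $\delta_h(M)$ measures how new the target is to humans. The last two terms are the costs of approximating and of learning a view. The algorithm does not know $A$ or $\kappa$.

Let $\mathcal C(r,\kappa,B)$ be the class of pairs $(M,\widetilde M)$ that have an exact view with $r$ rows, distortion $\kappa$ and $\|A\|_F\le B$.

**Corollary 4.1 (Rates).** Under Assumption 4.1, Algorithm 2 has the following guarantees.

(i) On $\mathcal C(r,\kappa,B)$, $\ \mathcal R\lesssim_{r,\kappa}(1/n+1/d)^{2/(2+r)}+B^2\xi$.

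(ii) Suppose that, for every integer $K\ge1$, the human columns split into at most $K$ groups of diameter at most $C_1K^{-1/r}$. Then, for every $\kappa\ge1$ and every $A$ with $\|A\|_{\rm op}\le L$,

$$\mathcal R\lesssim\Delta(A,\kappa)^2+C_{r,\kappa,L,C_1}\Big(\frac1n+\frac{\log d}{d}\Big)^{2/(2+r)}.$$

Both parts allow $S=1$. Part (ii) covers Example 4.2.

### 4.3 Optimality

In this subsection the human noise is i.i.d. $N(0,1)$ and the twins are noiseless. A *warm-start* method may also use $Y_\star$.

Fix any matrix $M^\circ$ with $\|M_j^\circ\|_n\le1/2$. Let $\mathcal M(M^\circ)$ consist of the matrices $M$ such that $\|M_j\|_n\le1$, $\ \mathcal D(M)\le3\mathcal D(M^\circ)+\delta_m(M^\circ)$, and

$$\tfrac12\|M^\circ_j-M^\circ_k\|_n\le\|M_j-M_k\|_n\le\tfrac32\|M^\circ_j-M^\circ_k\|_n\quad\text{for all }j,k.$$

**Theorem 4.2 (Lower bounds).**

(i) *Every human geometry.* Let $\widetilde M=M^\circ$. Every cold-start method has

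$$\sup_{M\in\mathcal M(M^\circ)}\mathcal R\gtrsim\sum_k\min\Big\{\frac{\sigma_k(M^\circ)^2}{nd},\frac1d\Big\}+\delta_m(M^\circ).$$

On the same set, Algorithm 2 has $\mathcal R\lesssim\mathcal D(M^\circ)\log d+\delta_h(M^\circ)+1/d$.

(ii) *Minimax rate.* Let $\kappa\ge6$, $B\ge3\sqrt r$ and $n\ge d\ge d_0(r)$. Every cold-start method has

$$\sup_{\mathcal C(r,\kappa,B)}\mathcal R\gtrsim_r d^{-2/(2+r)}+\min\{B^2/d,1\}.$$

In both parts, the first term is also a lower bound for warm-start methods.

**The price of a cold start.** Take $r$ and $\kappa$ fixed in part (ii), and $B^2\le d^{r/(2+r)}/\log d$. Together with Corollary 4.1, the theorem gives

$$\text{cold-start minimax risk}\ \asymp\ \text{warm-start minimax risk}\ \asymp\ d^{-2/(2+r)} .$$

Asking all $n$ people the target question improves the worst-case error by at most a constant factor. For larger $B\le\sqrt d$, the cold-start upper and lower bounds differ by at most $\log d$.

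Part (i) is local. For $n\ge d$, its first term is at least $\mathcal D(M^\circ)/2$. Its two bounds then differ by a logarithm, an additive $1/d$, and a factor of about three in the number of references.

**Proposition 4.1 (Limits of fit-and-transfer).**

(i) Let $d=2^\ell$, and let $n$ be a multiple of $\ell$. Suppose $\widehat Y_\star=Y_{\rm ref}\beta_\star+\alpha_\star$, where $\beta_\star$ and $\alpha_\star$ do not depend on the human data. Then $\mathcal R\ge1/(16\ell^2)$ for some pair in $\mathcal C(1,3,1)$.

(ii) Let $d$ be a perfect square and $n\ge\sqrt d$. Suppose each person's prediction is an arbitrary function of the DT data and that person's own reference answers. Then $\mathcal R\ge0.15/\sqrt d$ for some pair in $\mathcal C(1,1,1)$.

On the pairs constructed for both parts, Algorithm 2 has $\mathcal R\lesssim\log d/d+1/n$.

Part (i) covers ridge, lasso, elastic net, synthetic control, synthetic interventions and DT-side nearest neighbors, provided their tuning does not use human data. To reach error $\varepsilon$ on these instances, such rules need $\exp(\Omega(\varepsilon^{-1/2}))$ questions. With $n\ge d$, TWIN-MATCH needs $O(\varepsilon^{-1}\log(1/\varepsilon))$. Part (ii) also covers neural networks fitted on the twins.

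**Remark 4.1 (Why both inequalities are needed).** It is not enough for the twins to separate the questions that humans separate. Take orthonormal $\bar x_j$ and $M_j=\pm\mathbf 1/\sqrt2$ with independent uniform signs. Then $A=I$ satisfies (1) without slack, and there are only two distinct human columns. Yet every cold-start method has average risk at least $1/2$. So (2) cannot be dropped from Corollary 4.1(ii).

## 5 Distribution-level Calibration

### 5.1 Setup

Answers now lie in an arbitrary measurable space, which may consist of free text. Let $P_j$ be the human answer distribution on question $j$. Let $D$ be any metric on distributions that is bounded by 2. For each reference we observe an estimate $P'_j$, and we put

$$\varepsilon_P^2=\frac1d\sum_j\mathbb E\,D(P'_j,P_j)^2 .$$

Exact marginals correspond to $\varepsilon_P=0$.

Fix a map $\phi$ from answers to a Euclidean unit ball, such as one-hot coding or a text embedding. Let $\phi_{ij}$ average $\phi$ over the $S$ answers of twin $i$ to question $j$, all draws being independent. Put $x_j=n^{-1/2}(\phi_{1j},\dots,\phi_{nj})$ and $\bar x_j=\mathbb Ex_j$. Views and $\delta_h$ now refer to $(\bar x_j,P_j)$ and the metric $D$.

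### 5.2 Algorithm

Order the references uniformly at random, and insert the target at a uniform position among $h+1,\dots,d$. Run Algorithm 1 with $T=d$ and $y_j=P'_j$. Output its prediction $\widehat P_\star$ at the target.

### 5.3 Theoretical Analysis

**Theorem 5.1 (Distribution-level transfer).** This method satisfies

$$\frac1d\sum_{\star}\mathbb E\,D(\widehat P_\star,P_\star)^2\lesssim\inf_{A,\;\kappa\ge1}\Big\{\kappa^2(\delta_h+\varepsilon_P^2)+\Delta(A,\kappa)^2+\|A\|_F^2\,\xi\Big\}+\frac1d .$$

**Corollary 5.1 (Reachability up to an unknown distortion).** Consider $K$ categories, one-hot coding, Euclidean $D$ and exact marginals. Let the personas $\tilde u_i$ be i.i.d., with answer probabilities $q_j(\tilde u_i)$. Suppose there are a real function $a$ with $\mathbb Ea(\tilde u)^2\le\nu$ and a map $\psi$ from the simplex to $\mathbb R^K$ such that

$$\|P-Q\|\le\|\psi(P)-\psi(Q)\|\le\kappa\|P-Q\|,\qquad\frac1d\sum_j\big\|\psi(P_j)-\mathbb E[a(\tilde u)q_j(\tilde u)]\big\|^2\le\tau^2 .$$

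Then the risk, averaged also over personas, is at most a constant times

$$\tau^2+\kappa^2d^{-2/\max\{K-1,2\}}+K\nu\Big(\frac{\log d}d+\frac1n\Big).$$

**Discussion.** The choice $\psi(P)=P-\pi^\circ$ with bounded $a\ge0$ is the population reachability condition of Fan et al. (2026), imposed on all $d$ questions. Their bound also contains two defects that measure how far the target is from an affine combination of references. On average over targets, neither defect is needed. The weights may also be negative, and the reweighted twins may be miscalibrated by an unknown nonlinear map.

## 6 Discussion

**Summary of contributions.** Twins support cold-start prediction whenever some view of moderate norm roughly preserves the human distances between questions. Such a view can be exploited in polynomial time, whatever else the twins encode. The error is then governed by the complexity of the human answers, and its minimax rate is that of a survey that includes the target.

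**Practical guidance.** Proposition 4.1 suggests using the human reference data to decide which differences among DT answers matter. A rule fitted on the twins alone discards that information.

**Limitations and future directions.**

- Our guarantees average over targets, whereas those of Fan et al. (2026) concern a fixed target. Averaging is necessary here, because one target may occupy a DT direction that no reference uses.
- The rate slows as $r$ grows. This is unavoidable for unknown distortions, but linear methods can be faster when a low-rank linear model is correct.
- We do not know whether the logarithm is necessary, and we do not claim optimality when $n<d$.
- For free text, $\delta_h$ is small only if answers to different questions are comparable.
- We assume complete reference data, have not optimized constants, and report no experiments.

## A Additional Details for the Examples

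In Example 4.2, the link and second-moment conditions give $\|M_j-M_k\|_n\asymp\|v_j-v_k\|$. If $\Pi$ is the coordinate projection onto the reliable twins, the same conditions give $\|\Pi(\bar x_j-\bar x_k)\|\asymp\sqrt\omega\,\|v_j-v_k\|$. Hence $C\omega^{-1/2}\Pi$ is an exact view for a large enough constant $C$.

In Example 4.3, let the $i$-th column of $A$ be $Q\tilde u_i/(c_g\sqrt n)$, so that $\mathbb E\|A\|_F^2=\|Q\|_F^2/c_g^2$. Splitting $\tilde u_i$ into its components along and orthogonal to $w_j$ gives $\mathbb E[\tilde u_i\,g(\tilde u_i^\top w_j)]=c_gw_j$. Thus $A\bar x_j$ averages $n$ independent vectors with mean $v_j$ and second moment at most $\|Q\|_F^2/c_g^2$. The slacks $e_j=\|A\bar x_j-v_j\|$ give the claim.

## B Proofs

### B.1 Proof of Theorem 3.1

Sums over $t$ run over rounds. Write

$$r_t=\min_{s<t}\rho(y_t,y_s),\qquad\mathcal O=\sum_tr_t^2,\qquad\mathcal L=\sum_tL_t,\qquad E=\sum_{j\le T}e_j^2 .$$

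**Lemma B.1 (Partners).** Each index is the partner of at most two rounds, and $\sum_t\rho(y_t,y_{k_t})^2\le4\mathcal O$.

*Proof.* An index $s$ can be the partner of the first round whose hub is $s$. If $s$ is a round, it can also be the partner of the next round that shares its hub. There are no other possibilities. In the first case $\rho(y_t,y_{k_t})=r_t$. In the second, the triangle inequality through the hub gives $\rho(y_t,y_{k_t})^2\le2r_t^2+2r_s^2$. Each $s$ occurs in the second case at most once, so summing proves the bound. ∎

**Step 1: A potential.** All difference vectors lie in the span of $x_1,\dots,x_T$, and $H$ preserves this span. Restrict all matrices to it. Then $\operatorname{tr}W\le1$ initially.

Fix a round and let $G=(aa^\top-2bb^\top)/40$. We have $\|a\|,\|b\|\le2$, and $(X-X')^2\preceq2X^2+2X'^2$ for symmetric $X,X'$. Hence

$$G^2\preceq(8aa^\top+32bb^\top)/1600 .$$

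Since $\|G\|_{\rm op}\le1$,

$$e^G\preceq I+G+G^2\preceq I+0.03\,(aa^\top-bb^\top).$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{H+G}\le\operatorname{tr}(e^He^G)$ for symmetric $H,G$. So $\operatorname{tr}W$ increases by at most $0.03(a^\top Wa-b^\top Wb)$. The partner was an eligible donor, so this is at most $0.03(p_{k_t}-p_{j_t})$. Here and below, $p_{j_t}$ and $p_{k_t}$ denote values at the start of round $t$.

The sum of the penalties changes by $L_t-p_{k_t}$. Therefore $\operatorname{tr}W+0.03\sum_sp_s$ increases by at most $0.03(L_t-p_{j_t})$. Penalties are nonnegative, so summing over rounds gives

$$\operatorname{tr}W_{\rm end}+0.03\sum_tp_{j_t}\le1+0.03\,\mathcal L .$$

In particular,

$$\sum_tp_{j_t}\le\mathcal L+34.\tag{4}$$

Also $\mathcal L\le4T$ and $T\ge2$, so $\operatorname{tr}W_{\rm end}\le T$. Thus the largest eigenvalue of $H_{\rm end}$ is at most $2\log T$, which means

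$$\sum_ta_ta_t^\top\preceq2\sum_tb_tb_t^\top+80(\log T)\,I.\tag{5}$$

This also holds on the ambient space.

**Step 2: Applying the view.** By (2) and Lemma B.1,

$$\sum_t\|Ab_t\|^2\le3\sum_t\big[\kappa^2\rho(y_t,y_{k_t})^2+e_t^2+e_{k_t}^2\big]\le12\kappa^2\mathcal O+9E .$$

Taking the trace of (5) against $A^\top A$ gives

$$\sum_t\|Aa_t\|^2\le24\kappa^2\mathcal O+18E+80\|A\|_F^2\log T.\tag{6}$$

**Step 3: Donors with large slack.** By (1), $L_t\le3\|Aa_t\|^2+3e_t^2+3e_{j_t}^2$. Split the rounds into three types.

- *Type 1: $L_t\ge6e_{j_t}^2$.* Then $L_t\le6\|Aa_t\|^2+6e_t^2$.
- *Type 2: $L_t<6e_{j_t}^2$ and $p_{j_t}\ge2L_t$.* By (4), these losses sum to at most $\mathcal L/2+17$.
- *Type 3: all other rounds.* These satisfy $p_{j_t}+L_t<3L_t<18e_{j_t}^2$.

To sum the type 3 losses, fix an index $s$. Cut the sequence of rounds just after each round whose partner is $s$. This leaves at most three stretches. At the start of any round, $p_s$ is at least the total loss of the earlier rounds in that stretch with donor $s$.

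Consider the last type 3 round with donor $s$ in a stretch. Its inequality shows that all such rounds in the stretch have total loss at most $18e_s^2$. Summing over stretches and over $s$, type 3 contributes at most $54E$.

Adding the three types gives

$$\mathcal L\le6\sum_t\|Aa_t\|^2+60E+\mathcal L/2+17 .$$

Rearranging and substituting (6) proves the theorem. ∎

### B.2 Proof of Theorem 4.1

We first allow noisy inputs to Algorithm 1.

**Lemma B.2 (Noisy inputs).** Fix pairs $(\bar x_j,\mu_j)$, $j\in[d]$, with a view $(A,\kappa)$ of defect $\Delta$. Order $[d]$ uniformly at random. Let $J$ be the last $T$ questions, where $T\in\{d-h,d\}$. Run Algorithm 1 on any random inputs $(x_j,y_j)_{j\in J}$ with $\|x_j\|\le1$ and $y_j\in\mathcal Y$. Put

$$\varepsilon_y^2=\frac1d\,\mathbb E\sum_{j\in J}\rho(y_j,\mu_j)^2,\qquad\varepsilon_x^2=\frac1d\,\mathbb E\sum_{j\in J}\|A(x_j-\bar x_j)\|^2 .$$

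Then, with $\delta_h$ computed from the $\mu_j$,

$$\frac1{T-h}\,\mathbb E\sum_t\rho(\hat y_t,\mu_t)^2\lesssim\kappa^2(\delta_h+\varepsilon_y^2)+\Delta^2+\varepsilon_x^2+\frac{\|A\|_F^2\log d+1}{d}.$$

*Proof.* Index $J$ by position and let $u_j=\rho(y_j,\mu_j)$. Let $e_j$ be slacks attaining $\Delta$. By the triangle inequality, $A$ is a view of the realized inputs with distortion $\kappa$ and slacks

$$e_j+\kappa u_j+\|A(x_j-\bar x_j)\| .$$

Let $k'_t$ be the partners computed from the $\mu_j$. Lemma B.1 gives

$$\sum_t\min_{s<t}\rho(y_t,y_s)^2\le\sum_t\rho(y_t,y_{k'_t})^2\le12\sum_t\min_{s<t}\rho(\mu_t,\mu_s)^2+9\sum_ju_j^2 .$$

Each round has at least $h$ uniformly random predecessors, so each minimum on the right has expectation at most $\delta_h$. Now apply Theorem 3.1 to each realization, and use $\rho(\hat y_t,\mu_t)^2\le2L_t+2u_t^2$ and $T-h\ge d/3$. ∎

**Lemma B.3 (Denoising).** Order $[d]$ uniformly at random. Define $I$, $P$ and $y_j$, for all $j\notin I$, as in Algorithm 2. The question $j$ at any fixed position after the first $h$ satisfies

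$$\mathbb E\|y_j-M_j\|_n^2\lesssim\mathcal D(M)+1/d .$$

*Proof.* We use Vershynin (2018, Theorem 4.4.5). An $n\times h$ matrix with independent centered entries of sub-Gaussian norm $O(1)$ has operator norm $O(\sqrt n+\sqrt h+u)$ with probability at least $1-2e^{-u^2}$. Choose $C_0$ so that, given the ordering, $\|N_I\|_{\rm op}\le\zeta$ with probability at least $1-2e^{-d}$. Off this event, the loss is at most 4.

Work on the event, and put $q=\sum_k\min\{\sigma_k(M)^2/\zeta^2,1\}$. By Weyl's inequality, $\sigma_k(Y_I)>2\zeta$ implies $\sigma_k(M)\ge\sigma_k(M_I)>\zeta$. Hence $\operatorname{rank}P\le q$.

Let $P^\perp$ be the complementary projector and $\Gamma=M_IM_I^\top+\zeta^2\mathrm{Id}$. We have $\|P^\perp M_I\|_{\rm op}\le\|P^\perp Y_I\|_{\rm op}+\|N_I\|_{\rm op}\le3\zeta$. So $\|P^\perp\Gamma^{1/2}\|_{\rm op}^2\le10\zeta^2$, and

$$\|P^\perp M_j\|^2\le10\zeta^2v,\qquad v:=M_j^\top\Gamma^{-1}M_j .$$

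The quantity $v$ depends only on the ordering. It satisfies $v\le1$, because $\|M_j\|^2\le n\le\zeta^2$. By the Sherman–Morrison formula,

$$v\le\frac{2v}{1+v}=2M_j^\top(\Gamma+M_jM_j^\top)^{-1}M_j .$$

Given the set $I'=I\cup\{j\}$, the index $j$ is uniform in $I'$. Therefore

$$\mathbb Ev\le\frac2{h+1}\,\mathbb E\sum_k\frac{\sigma_k(M_{I'})^2}{\sigma_k(M_{I'})^2+\zeta^2}\le\frac{2q}{h+1}.$$

Given the ordering and $N_I$, the entries of $N_j$ are independent and centered, with variance at most 1. So the conditional mean of $\|PN_j\|^2$ is at most $q$. Projecting onto the ball does not increase the distance to $M_j$. Altogether,

$$\mathbb E\|y_j-M_j\|_n^2\le\frac{20\zeta^2q}{n(h+1)}+\frac qn+8e^{-d}\lesssim\frac{\zeta^2q}{nd}+\frac1d\lesssim\mathcal D(M)+\frac1d .\qquad∎$$

We now prove the theorem. Draw $\star$ uniformly from $[d]$. For each insertion position, Algorithm 2 then produces a uniform ordering of $[d]$. So the ordering is independent of the position.

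Imagine running Algorithm 1 through all its rounds with every human column available. Its prediction in a given round uses only human columns at earlier positions. At the target's position, it therefore equals the output of Algorithm 2. Hence $\mathcal R$ is the left side of Lemma B.2, with $\mu_j=M_j$ and $T=d-h$.

Lemma B.3 bounds $\varepsilon_y^2$. Independence within a DT column gives $\varepsilon_x^2\le\|A\|_F^2/(nS)$. The algorithm does not depend on $(A,\kappa)$, so we may take the infimum. ∎

### B.3 Proof of Corollary 4.1

Suppose the human columns split into at most $K$ groups of diameter at most $\gamma$. Replacing each column by a representative of its group gives a matrix of rank at most $K$. Also, among any $h+1$ questions, at most $K$ are alone in their group. Hence

$$\mathcal D(M)\le\gamma^2+K\Big(\frac1n+\frac1d\Big),\qquad\delta_h(M)\le\gamma^2+\frac{4K}{h+1}.\tag{7}$$

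(i) By (2), the points $A\bar x_j$ lie in a cube of side $2\kappa$ in $\mathbb R^r$. Divide it into $\lfloor K^{1/r}\rfloor^r$ equal cubes. By (1), this gives groups with $\gamma=4\kappa\sqrt r\,K^{-1/r}$. Take $K=\lceil(1/n+1/d)^{-r/(2+r)}\rceil$ in (7) and apply Theorem 4.1.

(ii) Let $\gamma=C_1K^{-1/r}$, and take slacks attaining $\Delta(A,\kappa)$. In each group choose a representative $c$ of smallest slack. Let $\Pi$ project onto the span of the vectors $A\bar x_c$. For $j$ in the group of $c$, inequality (2) gives

$$\|(I-\Pi)A\bar x_j\|\le\|A(\bar x_j-\bar x_c)\|\le\kappa\gamma+2e_j .$$

So $\Pi A$ is a view with distortion $\kappa$ and slacks $3e_j+\kappa\gamma$, and $\|\Pi A\|_F^2\le KL^2$. Apply Theorem 4.1 to $\Pi A$, using (7) with $K=\lceil(1/n+\log d/d)^{-r/(2+r)}\rceil$. ∎

### B.4 Proof of Theorem 4.2

We use an elementary testing fact. Let $\theta$ be a uniform sign, and suppose we observe $w\theta+N(0,1)$ with $0\le w\le1$. Then every guess of $\theta$ is wrong with probability at least $\mathbb P(N(0,1)>1)>0.15$.

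**Part (i), first term.** Let $M^\circ=\sum_{k\le q}\sigma_ku_kv_k^\top$ be a singular value decomposition with $\sigma_k>0$. Let $\Theta$ be an $n\times q$ matrix of independent uniform signs. For an absolute constant $c\le1$, put $w_k=c\min\{\sigma_k/\sqrt n,1\}$ and

$$M=M^\circ+\sum_kw_k\Theta_kv_k^\top=(I+G)M^\circ,\qquad G=\sum_k\frac{w_k}{\sigma_k}\Theta_ku_k^\top .$$

Then $\|G\|_{\rm op}\le c\|\Theta\|_{\rm op}/\sqrt n$. Since $q\le n$, we have $\mathbb E\|\Theta\|_{\rm op}\lesssim\sqrt n$. So, for small $c$, the event $\Omega=\{\|G\|_{\rm op}\le1/2\}$ has probability at least $0.99$. On $\Omega$, norms, distances and singular values change by factors in $[1/2,3/2]$, so $M\in\mathcal M(M^\circ)$.

Collect the predictions of any warm-start method into a matrix $\widehat M$. Let $\chi_{ik}$ be the $i$-th entry of $(\widehat M-M^\circ)v_k$, clipped to $[-w_k,w_k]$. Then

$$\|\widehat M-M\|_F^2\ge\Lambda:=\sum_{i,k}(\chi_{ik}-w_k\Theta_{ik})^2,\qquad\Lambda\le4n\sum_kw_k^2 .$$

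The entries of $(Y-M^\circ)v_k$ equal $w_k\Theta_{ik}$ plus independent standard Gaussian noise. The rest of the data is independent of them and of $\Theta$. The testing fact gives $\mathbb E\Lambda\ge0.15\,n\sum_kw_k^2$. Therefore

$$\sup_{\mathcal M(M^\circ)}\mathcal R\ge\frac{\mathbb E[\Lambda\mathbf 1_\Omega]}{nd}\ge\frac{0.11}d\sum_kw_k^2=0.11\,c^2\sum_k\min\Big\{\frac{\sigma_k^2}{nd},\frac1d\Big\}.$$

**Part (i), second term.** Let $r_j=\min_{k\ne j}\|M_j^\circ-M_k^\circ\|_n\le1$. Take $M_j=M^\circ_j+\theta_jr_j\mathbf 1/4$ with independent uniform signs $\theta_j$. The distance between columns $j$ and $k$ changes by at most $(r_j+r_k)/4$, which is at most half of it. By (3), $\mathcal D(M)\le2\mathcal D(M^\circ)+\delta_m(M^\circ)/8$. So $M\in\mathcal M(M^\circ)$.

In a cold start, the data are independent of $\theta_\star$. The average risk is therefore at least $d^{-1}\sum_jr_j^2/16=\delta_m(M^\circ)/16$. The larger of the two lower bounds is at least half their sum.

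**Part (i), upper bound.** Let $\Pi$ project onto the $u_k$ with $\sigma_k^2/(nd)>1/n+1/d$. For every $M\in\mathcal M(M^\circ)$, the matrix $A=\frac32\Pi$ is a view with $\kappa=3$ and slacks $\frac32\|(I-\Pi)M_j^\circ\|_n$. Thus $\Delta^2\lesssim\mathcal D(M^\circ)$ and $\|A\|_F^2\xi\lesssim\mathcal D(M^\circ)\log d$. Also $\delta_h(M)\le\frac94\delta_h(M^\circ)$ and $\delta_m\le\delta_h$. Theorem 4.1 gives the claim.

**Part (ii), first term.** Let $k=\lfloor d^{1/(2+r)}\rfloor$, $K=k^r$ and $s=1/(4k\sqrt r)$. Choose $d_0(r)$ so that $r+K\le d$. Assign each question $j$ a point $v_j$ of the grid $s\{1,\dots,k\}^r$, using each point at least $\lfloor d/K\rfloor$ times. Let $\iota_j\in\mathbb R^K$ be the indicator vector of that point, and put

$$M^\circ_j=\sqrt n\,(v_j,\;s\iota_j,\;0).$$

Then $\|M_j^\circ\|_n\le1/2$. The distance between columns $j$ and $j'$ lies between $\|v_j-v_{j'}\|$ and $\sqrt3\,\|v_j-v_{j'}\|$.

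Let $A$ be three times the projection onto the first $r$ coordinates, so $\|A\|_F=3\sqrt r$. With $\widetilde M=M^\circ$, it is an exact view with distortion 6 for every $M\in\mathcal M(M^\circ)$. These pairs therefore belong to $\mathcal C(r,\kappa,B)$.

The $K$ indicator rows of $M^\circ$ are orthogonal, and each has squared norm at least $ns^2d/(2K)$. Hence

$$\frac{\sigma_K(M^\circ)^2}{nd}\ge\frac{s^2}{2K}\ge\frac1{32rd}.$$

Part (i) gives a warm-start lower bound of order $K/(rd)\gtrsim_rd^{-2/(2+r)}$.

**Part (ii), second term.** Let $q=\min\{\lfloor B^2\rfloor,d\}$. For $j\le q$, let $\bar x_j$ be the $j$-th basis vector and $M_j=\theta_j\mathbf 1$, with independent uniform signs. Set all other columns of both matrices to zero. The matrix whose only nonzero row is $(\theta_1,\dots,\theta_q,0,\dots,0)$ is an exact view of norm at most $B$. Cold-start data are independent of $\theta_\star$, so the average risk is at least $q/d$. ∎

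### B.5 Proof of Proposition 4.1

(i) Index the questions by $s\in\{\pm1\}^\ell$. Let the DT column repeat each coordinate of $s$ exactly $n/\ell$ times. For $J\subseteq[\ell]$ and a sign $\theta$, put

$$t_J(s)=\frac1\ell\sum_{l\in J}s_l,\qquad\chi_J(s)=\prod_{l\in J}s_l,\qquad M_s=\Big(\frac{t_J(s)}2+\frac{\theta\chi_J(s)}{4\ell}\Big)\mathbf 1 .$$

The value of $t_J$ determines $\chi_J$, and distinct values of $t_J$ differ by at least $2/\ell$. So $\|M_s-M_{s'}\|_n$ lies between $\frac14$ and $\frac34$ of $|t_J(s)-t_J(s')|$. Moreover, $t_J$ is a linear functional of $\bar x_s$ of norm at most 1. Thus $\frac34t_J$ is an exact view, and the pair belongs to $\mathcal C(1,3,1)$.

The DT matrix does not depend on $(J,\theta)$, so neither do $\beta_\star$ and $\alpha_\star$. The mean squared error is at least the squared bias. Averaging over $\theta$ leaves at least

$$\frac1{16\ell^2}\Big(\sum_{s\ne\star}\beta_{\star,s}\chi_J(s)-\chi_J(\star)\Big)^2 .$$

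For uniform $J$, $\mathbb E[\chi_J(s)\chi_J(s')]=\mathbf 1\{s=s'\}$. So the average over $J$ is $(1+\|\beta_\star\|^2)/(16\ell^2)$. This holds for every target, so some $(J,\theta)$ has $\mathcal R\ge1/(16\ell^2)$.

(ii) Split the questions into $q=\sqrt d$ groups of size $q$. For $j$ in group $g$, let $\bar x_j$ be the $g$-th basis vector and $M_j=\theta_g\mathbf 1/\sqrt q$, with independent uniform signs. The row $(\theta_1,\dots,\theta_q,0,\dots,0)/\sqrt q$ is an exact view with $\kappa=1$ and norm 1.

One person's reference answers contain $q-1$ observations with law $N(\theta_g/\sqrt q,1)$ from the target's group, and no other information about $\theta_g$. By the testing fact, the prediction has the wrong sign with probability at least $0.15$. Its squared error is then at least $1/q$.

In both constructions $M$ has rank at most one and $O(\log d)$ distinct columns. Thus $\mathcal D(M)\le1/n+1/d$, and (7) with $\gamma=0$ gives $\delta_h(M)\lesssim\log d/d$. Theorem 4.1 gives the upper bound. ∎

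### B.6 Proofs of Theorem 5.1 and Corollary 5.1

As in Appendix B.2, the risk is the left side of Lemma B.2, now with $T=d$, $\mu_j=P_j$ and $\varepsilon_y=\varepsilon_P$. The covariance of $x_j$ is block diagonal, with operator norm at most $1/(nS)$. Hence $\varepsilon_x^2\le\|A\|_F^2/(nS)$, which proves Theorem 5.1.

For the corollary, condition on the personas and take

$$A=n^{-1/2}\big[a(\tilde u_1)I_K\ \cdots\ a(\tilde u_n)I_K\big],\qquad e_j=\|A\bar x_j-\psi(P_j)\| .$$

Then $A\bar x_j=n^{-1}\sum_ia(\tilde u_i)q_j(\tilde u_i)$. Averaging over personas gives $\mathbb E\|A\|_F^2\le K\nu$ and $\mathbb E\Delta^2\le\tau^2+\nu/n$.

It remains to bound $\delta_h$. Let $r=\max\{K-1,2\}$, and embed the simplex isometrically in $\mathbb R^r$. Take any $h+1$ of its points, with nearest-neighbor distances $s_j$. The open balls of radius $s_j/2$ around them are disjoint and lie in a ball of radius 3. So $\sum_js_j^r\le6^r$. Jensen's inequality gives $\delta_h\le36(h+1)^{-2/r}$. Substituting these bounds into Theorem 5.1 completes the proof. ∎
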